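\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\m}{\mathbf m}
\newcommand{\Rs}{R^{*}}

\begin{document}
\title{Asymptotically Optimal Conversion Bandwidth for MDS Convertible Codes in the Split Regime with Late Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A split conversion turns one codeword of an $[n^I,k^I]$ MDS code into $\lambda$ codewords of an $[n^F,k^F]$ MDS code, where $k^I=\lambda k^F$. The data nodes are kept and divided into $\lambda$ groups, and the $r^I=n^I-k^I$ old parities are replaced by $r^F=n^F-k^F$ new parities per group. Wang and Hu recently found the minimum read bandwidth of linear conversions in the range $r^F<k^F<r^I$. Their initial codes are built around one grouping of the data nodes. We ask what a split costs when the codes are fixed first and the grouping is chosen only at conversion time.

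For all $r^F<k^F$ and every node size $\ell$, we prove that the read bandwidth, averaged over the groupings, is at least
\[
\Bigl(1-\frac{2}{\sqrt\lambda}\Bigr)\frac{\lambda r^Fn^I}{\lambda r^F+r^I}\,\ell .
\]
The codes may be nonlinear, and nodes may compute before they transmit. An explicit linear code with very large $\ell$ matches the bound for every grouping, up to the factor $1-2/\sqrt\lambda$. At fixed code rates and for large $\lambda$, late grouping therefore raises the bandwidth by a constant factor, which can be arbitrarily close to $2$. The lower bound conjectured by Maturana and Rashmi, which fails for a known grouping, becomes asymptotically correct. In contrast, if nodes may compute and the final code may depend on the whole grouping, then one initial code attains the Wang--Hu optimum for all groupings in two of their three cases.
\end{abstract}

\section{Introduction}

Distributed storage systems protect data with erasure codes, and the amount of redundancy they need changes as their disks age~\cite{KRG}. Convertible codes, introduced by Maturana and Rashmi~\cite{MR22}, let a system change its code parameters at a lower cost than re-encoding. In the \emph{split regime}, a codeword of an $[n^I,k^I=\lambda k^F]$ MDS code becomes $\lambda$ codewords of an $[n^F,k^F]$ MDS code. A \emph{stable} conversion leaves the $k^I$ data nodes in place, retires the $r^I$ initial parity nodes, and creates $r^F$ parity nodes for each final codeword. The amount written is then fixed, so the quantity to minimize is the \emph{read bandwidth}, the amount downloaded from the initial nodes. Each node holds $\ell$ subsymbols.

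Nothing can be saved when $r^F\ge k^F$~\cite{MRsplit,SCR}, so we assume $r^F<k^F$. For $r^I\ge r^F$, Maturana and Rashmi~\cite{MRsplit} constructed codes with read bandwidth
\[
R_{\rm MR}=\lambda r^F\,\frac{(\lambda-1)k^F+r^I}{(\lambda-1)r^F+r^I}\,\ell
\]
and made a conjecture which implies that this is optimal. Optimality was proved for $r^I\le k^F$ by Wang and Hu~\cite{WH25} and by Singhvi, Chopra and Rashmi~\cite{SCR}. For $r^F<k^F<r^I$, Wang and Hu~\cite{WH26} then determined the optimum among linear conversions, and it is smaller than $R_{\rm MR}$. Their answer has three cases. In Cases~I and~II it is
\begin{equation}\label{eq:R0}
R_0=\frac{(k^I)^2r^F}{(k^F-r^F)\min\{r^I,k^I\}+k^Ir^F}\,\ell ,
\end{equation}
and in Case~III it is at most $R_0$. Case~I is $r^I\ge k^I$, where $R_0=\lambda r^F\ell$ is just the size of the new parities.

These codes save bandwidth by hiding the parities of each future group inside the initial parities. The encoder must therefore know which data nodes will later share a final codeword. Yet a split is a response to a change in the system, and the suitable groups may depend on which disks have aged or which data has become popular. For merging, it is known that one code can be optimal for several final parameters at once~\cite{MR23}. This suggests a question which, to our knowledge, has not been considered: \emph{what does a split cost if the grouping is chosen after the codes?} We call this \emph{late grouping}.

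We show that the answer is asymptotically
\begin{equation}\label{eq:Rstar}
\Rs=\frac{\lambda r^Fn^I}{\lambda r^F+r^I}\,\ell .
\end{equation}
This is the cut-set bound for repairing $\lambda r^F$ nodes of an MDS code of dimension $k^I$ from $n^I$ helpers~\cite{CJMRS}. That bound does not apply to a split: each new parity involves only $k^F$ data nodes, so the old and new nodes together do not form an MDS code. The codes of~\cite{WH26} exploit this sparsity. Our main theorem says that, for large $\lambda$, a fixed pair of codes gains almost nothing from it on an average grouping. Our results, all for stable conversions with $r^F<k^F$, are as follows.

\begin{itemize}
\item \textbf{A lower bound for late grouping.}
The average read bandwidth is at least $(1-2/\sqrt\lambda)\Rs$, for linear and nonlinear codes and for every $\ell$ (Theorem~\ref{thm:main}). Since $\Rs\ge R_{\rm MR}$, the conjectured bound holds under late grouping up to the factor $1-2/\sqrt\lambda$. If there is a single linear final code and the order of the nodes within each group is also prescribed, then the average is at least $(1-o(1))\Rs$ whenever $\lambda r^F\to\infty$, even for $\lambda=2$ (Theorem~\ref{thm:more}(a)).

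\item \textbf{An asymptotically matching construction.}
Over any field of size at least $\max\{n^I,n^F\}$, an explicit pair of linear codes has read bandwidth $\Rs$ for every grouping, with no computation at the nodes (Theorem~\ref{thm:piggy}). Its subpacketization is doubly exponential, so it serves to establish tightness and is not practical.

\item \textbf{Choosing the final code after the grouping.}
For fixed $k^F$ and $r^F$, the bound $(1-o(1))\Rs$ persists when the choice of final codes may use $o(\lambda\log\lambda)$ bits of information about the whole grouping (Theorem~\ref{thm:more}(b)). If the choice is unrestricted and nodes may compute, then for large $q$ and $\ell$ one initial code achieves $R_0$ for all groupings (Theorem~\ref{thm:adaptive}). In general this is impossible without computation at the nodes (Theorem~\ref{thm:direct}).
\end{itemize}

Table~\ref{tab:example} illustrates the results for one pair of code rates.

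\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & direct reads & nodes may compute\\ \hline
grouping known in advance~\cite{WH26} & $1/2$ & $1/2$\\
late grouping, final code fixed & $2/3$ & $2/3$\\
late grouping, final code chosen last & between $2-\sqrt2$ and $2/3$ & $1/2$
\end{tabular}
\caption{The least read bandwidth, as a fraction of the message size $k^I\ell$, for $r^I=k^I$, $r^F=k^F/2$ and $\lambda\to\infty$. The field size and the subpacketization are unrestricted.}
\label{tab:example}
\end{table}

The earlier lower bounds, including the recent bounds for prescribed linear codes in~\cite{GGCTK}, examine one conversion at a time. Ours compare many conversions. We replace the parities of random groups by random data nodes, one group after another, in the manner of Lindeberg's exchange argument. The error is controlled by revealing a random number of additional nodes. This is the pinning idea of Montanari~\cite{Mon} and Raghavendra and Tan~\cite{RT}, which has also been used for ranks of sparse random matrices~\cite{CEGHR}. Our constructions adapt known tools, which are credited in Section~\ref{sec:constructions}.

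Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:bounds} proves the lower bounds, Section~\ref{sec:constructions} gives the two constructions, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Write $[a]=\{0,\ldots,a-1\}$. To shorten the formulas, put
\[
n=n^I,\quad k=k^I,\quad r=r^I,\quad \kappa=k^F,\quad \rho=r^F,\quad \nu=\kappa-\rho,\quad h=\lambda\rho .
\]
We assume $\lambda\ge2$ and $r,\rho,\nu\ge1$. Thus $k=h+\lambda\nu$ and $\Rs=nh\ell/(h+r)$.

A \emph{systematic $[n,k,\ell]$ MDS code} maps a message $\m=(X_0,\ldots,X_{k-1})\in(\F_q^\ell)^k$ to a codeword $(X_0,\ldots,X_{n-1})\in(\F_q^\ell)^n$ in which any $k$ symbols determine $\m$. The map need not be linear. Node $i$ stores $X_i$, and it is a \emph{data node} if $i<k$ and a \emph{parity node} otherwise. For a set or tuple $T$ of nodes, $X_T$ denotes their contents. A linear systematic code is MDS exactly when its parity matrix is \emph{block superregular}, meaning that all square submatrices made of its $\ell\times\ell$ blocks are invertible. Stable linear conversions can always be put in systematic form~\cite[Lemma~1]{WH26}.

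A \emph{group} is a tuple of $\kappa$ distinct data nodes. A \emph{grouping} is a permutation $\pi$ of $[k]$. It puts node $\pi(p)$ at \emph{position} $p$, and the final codeword $t\in[\lambda]$ receives the group
\[
G_t=\bigl(\pi(t\kappa),\ldots,\pi(t\kappa+\kappa-1)\bigr).
\]
A \emph{rule} assigns to each $t\in[\lambda]$ and each group $G$ a systematic $[n^F,\kappa,\ell]$ MDS code, with parity map $f_{t,G}:(\F_q^\ell)^\kappa\to(\F_q^\ell)^\rho$. Under a given rule, the new symbols for the grouping $\pi$ are
\[
W^\pi=(W_0,\ldots,W_{\lambda-1}),\qquad W_t=f_{t,G_t}(X_{G_t}).
\]

\begin{definition}[Late-grouping code]
A \emph{late-grouping code with $K$ rules} consists of a systematic $[n,k,\ell]$ MDS code, a list of $K$ rules and, for every grouping $\pi$, a choice of one rule and a conversion procedure. In this procedure node $i$ sends $\beta_i(\pi)$ elements of $\F_q$ that are functions of $X_i$, and $W^\pi$ is computed from what is sent. The code has \emph{direct reads} if nodes only send stored subsymbols. It has a \emph{single final code} if $K=1$ and all the maps $f_{t,G}$ are equal.
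\end{definition}

A code with a single final code is an ordinary pair of MDS codes, equipped with a conversion for each grouping. One general rule allows more. For instance, it may sort the nodes of each group, so that the order within a group plays no role. With $K=k!$ rules the final codes may depend on $\pi$ arbitrarily.

The read bandwidth is $R(\pi)=\sum_{i\in[n]}\beta_i(\pi)$. For a uniformly random $\pi$, let
\[
x=\E\sum_{i<k}\beta_i(\pi),\qquad y=\E\sum_{i\ge k}\beta_i(\pi),\qquad \overline R=x+y .
\]
A lower bound on $\overline R$ is also a lower bound for the worst grouping.

The message is uniformly random, and entropies are in base $q$. Any $k$ of the initial symbols are then independent and uniform. Entropies are always computed with the grouping and all auxiliary random choices held fixed, and $\E$ averages over those choices.

We use the cut-set argument of~\cite{DGWWR}; see~\cite[Theorem~1]{GGCTK} for a version for linear conversions.

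\begin{lemma}[Random cuts]\label{lem:cut}
Let $(A,J)$ be random and independent of $\pi$, where $A$ is a set of positions and $J$ is a set of parity nodes. Suppose that each position lies outside $A$ with probability at most $p_1$, and each parity node lies outside $J$ with probability at most $p_2$. Then, with $T=\pi(A)\cup J$,
\[
p_1x+p_2y\ \ge\ \E\,H(W^\pi\mid X_T).
\]
\end{lemma}

\begin{proof}
The new symbols are determined by $X_T$ and the transmissions of the nodes outside $T$. Hence $H(W^\pi\mid X_T)\le\sum_{i\notin T}\beta_i(\pi)$. Average over $(A,J)$ and then over $\pi$.
\end{proof}

\section{A Family of Entropy Inequalities and Lower Bounds}\label{sec:bounds}

\subsection{A Family of Entropy Inequalities}

In this subsection there is one rule. Fix a set $J$ of $j$ parity nodes. For integers $t,b\ge0$ with $t\kappa+b\le k$, choose uniformly at random $t$ disjoint groups $G_0,\ldots,G_{t-1}$ and a set $F$ of $b$ other data nodes, which we call \emph{free}. Let $O$ be the set of all remaining data nodes, and define
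\[
\Phi(t,b)=\E\,H(\m\mid X_J,X_O,W_0,\ldots,W_{t-1}).
\]
The MDS property gives
\begin{equation}\label{eq:initial}
\Phi(0,b)=\max\{b-j,0\}\,\ell .
\end{equation}
Revealing one random free node lowers the entropy by at most $\ell$, so
\begin{equation}\label{eq:lip}
0\le\Phi(t,b+1)-\Phi(t,b)\le\ell .
\end{equation}
The next lemma says that the parities of $s$ random groups remove almost as much uncertainty as $s\rho$ data nodes would.

\begin{lemma}[Replacement]\label{lem:replace}
Let $N\ge1$, $s\ge0$ and $0\le a\le\nu$ be integers with $s+N\le\lambda$ and $j=s\nu+a$. Then
\[
\frac1N\sum_{c\in[N]}\bigl(\Phi(s,a+c\nu)-c\nu\ell\bigr)\ \le\ \frac{s\rho\ell}{N}.
\]
\end{lemma}

\begin{proof}
Consider the random choice that defines $\Phi(t+1,b)$. Put $Z=(X_J,X_O,W_0,\ldots,W_{t-1})$, and let $G'$ consist of the first $\nu$ nodes of $G_t$. The final code is MDS, so $W_t$ and $X_{G'}$ determine $X_{G_t}$. Therefore
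\begin{align*}
H(W_t\mid Z)&\ge H(W_t\mid Z,X_{G'})\ge H(X_{G_t}\mid Z,X_{G'})\\
&=H(\m\mid Z,X_{G'})-H(\m\mid Z,X_{G_t}).
\end{align*}
Since $H(\m\mid Z,W_t)=H(\m\mid Z)-H(W_t\mid Z)$, it follows that
\[
H(\m\mid Z,W_t)\le H(\m\mid Z)-H(\m\mid Z,X_{G'})+H(\m\mid Z,X_{G_t}).
\]
The three terms on the right involve only the parities of the first $t$ groups. Their free sets are $F\cup G_t$, $F\cup(G_t\setminus G')$ and $F$. Given the first $t$ groups, each of these is a uniform set of its size among the other data nodes. Taking expectations gives
\[
\Phi(t+1,b)\le\Phi(t,b+\kappa)-\Phi(t,b+\rho)+\Phi(t,b).
\]
Let $D_t(b)=\Phi(t,b+\rho)-\Phi(t,b)$, which lies between $0$ and $\rho\ell$ by~\eqref{eq:lip}. The last inequality reads
\begin{equation}\label{eq:step}
\Phi(t+1,b)\le\Phi(t,b+\nu)+D_t(b+\nu)-D_t(b).
\end{equation}

For $0\le t\le s$ define
\[
\Sigma_t=\sum_{c\in[N]}\Phi\bigl(t,\ a+(s-t+c)\nu\bigr).
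\]
Every term is defined, because $t\kappa+a+(s-t+c)\nu\le s\kappa+N\nu\le k$. For $t<s$, sum~\eqref{eq:step} over $b=a+(s-t-1+c)\nu$ with $c\in[N]$. The differences of $D_t$ telescope, and we obtain $\Sigma_{t+1}\le\Sigma_t+\rho\ell$. By~\eqref{eq:initial}, $\Sigma_0=\sum_{c\in[N]}c\nu\ell$. Hence $\Sigma_s\le\sum_{c\in[N]}c\nu\ell+s\rho\ell$, as claimed.
\end{proof}

\begin{lemma}\label{lem:family}
Consider a late-grouping code with one rule. Let $1\le N\le\lambda$ be an integer and put $M=(\lambda-N+1)\nu$. For every real $j$ with $0\le j\le\min\{r,M\}$,
\begin{equation}\label{eq:family}
\Bigl(1-\frac{M-j}{k}\Bigr)x+\Bigl(1-\frac jr\Bigr)y\ \ge\ \Bigl(\lambda-\frac{N+1}{2}-\frac{j}{\nu N}\Bigr)\rho\ell .
\end{equation}
\end{lemma}

\begin{proof}
Both sides are affine in $j$ and the endpoints of its range are integers, so we may take $j$ to be an integer. Since $j\le M$, we can write $j=s\nu+a$ with $0\le s\le\lambda-N$ and $0\le a\le\nu$.

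Choose a uniform set $J$ of $j$ parity nodes and a uniform $c\in[N]$. Assign the following roles to the final codewords uniformly at random. From each codeword, put a uniform set of positions of the stated size into $A$.
\begin{center}
\begin{tabular}{l|c|c}
role & number of codewords & positions put into $A$ from each\\ \hline
hidden & $s$ & $0$\\
buffer & $1$ & $\kappa-a$\\
buffer & $c$ & $\rho$\\
open & $\lambda-s-c-1$ & $\nu$
\end{tabular}
\end{center}
The number of positions outside $A$ is
\[
e_c=s\kappa+a+c\nu+(\lambda-s-c-1)\rho=j+c\nu+(\lambda-c-1)\rho .
\]
This is at most $j+(N-1)\nu+h=k-M+j$. All positions are treated alike, so Lemma~\ref{lem:cut} shows that the left side of~\eqref{eq:family} is at least $\E\,H(W^\pi\mid X_T)$.

The set $T$ has $k-e_c+j$ nodes. Hence
\begin{align*}
H(W^\pi\mid X_T)&=H(\m\mid X_T)-H(\m\mid X_T,W^\pi)\\
&\ge(\lambda-c-1)\rho\ell+c\nu\ell-H(\m\mid X_T,W^\pi).
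\end{align*}
Now $X_T$ and $W^\pi$ determine all the data of the open codewords. They therefore determine every data node outside the hidden codewords, with the possible exception of $a+c\nu$ buffer nodes. Condition on $J$ and on the set of hidden codewords, both of which are independent of $c$, and renumber the hidden codewords as $0,\ldots,s-1$. As $\pi$ is uniform, for each $c$ the mean of $H(\m\mid X_T,W^\pi)$ is at most $\Phi(s,a+c\nu)$. Averaging over $c$ with Lemma~\ref{lem:replace} gives
\[
\E\,H(W^\pi\mid X_T)\ge\Bigl(\lambda-\frac{N+1}2-\frac sN\Bigr)\rho\ell .
\]
Since $s\le j/\nu$, this proves~\eqref{eq:family}.
\end{proof}

The inequalities of~\cite{WH26} that involve $s$ groups have right side $(\lambda-s)\rho\ell$, so those $s$ groups contribute nothing to it. In Lemma~\ref{lem:family} the $s$ hidden groups contribute all but a fraction $1/N$ of their parities. This is the source of the improvement.

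\subsection{The Lower Bound for Late Grouping}

\begin{thm}\label{thm:main}
Every late-grouping code with one rule, linear or not, satisfies
\[
\overline R\ \ge\ \Bigl(1-\frac2{\sqrt\lambda}\Bigr)\Rs .
\]
\end{thm}

\begin{proof}
Put $\theta=r/n$ and $\varepsilon=\lambda^{-1/2}$. We may assume $\varepsilon\le1/2$. Apply Lemma~\ref{lem:family} with $N=\lceil\theta/\varepsilon\rceil$ and $j=\theta M$. Both coefficients on the left of~\eqref{eq:family} equal
\[
1-\frac Mn=\frac{h+r+(N-1)\nu}{n}.
\]
Using $j/\nu\le\theta\lambda$, we get
\[
\Bigl(1+\frac{(N-1)\nu}{h+r}\Bigr)\overline R\ \ge\ \Bigl(1-\frac{N+1}{2\lambda}-\frac\theta N\Bigr)\Rs .
\]
The choice of $N$ gives
\[
\frac{(N-1)\nu}{h+r}\le\frac{\theta\kappa}{\varepsilon r}=(1-\theta)\varepsilon,\qquad
\frac{N+1}{2\lambda}\le\frac{\theta\varepsilon}2+\varepsilon^2,\qquad
\frac\theta N\le\varepsilon .
\]
The theorem follows because
\[
1-\varepsilon-\frac{\theta\varepsilon}2-\varepsilon^2-(1-2\varepsilon)\bigl(1+(1-\theta)\varepsilon\bigr)
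=\theta\varepsilon\Bigl(\frac12-\varepsilon\Bigr)+(1-\theta)\varepsilon^2\ge0. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:compare}
With $w=\min\{r,k\}$, formulas~\eqref{eq:R0} and~\eqref{eq:Rstar} give
\[
\frac{\Rs}{R_0}=1+\frac{w^2(k-h)}{k^2(h+r)} .
\]
This ratio depends only on $r/k$ and $\rho/\kappa$, that is, on the two code rates. It always exceeds $1$. For $r=k$ it equals $2\kappa/(\kappa+\rho)$, which tends to $2$ as the final rate tends to $1$. Also, $R_{\rm MR}=h(n-\kappa)\ell/(h+r-\rho)$ satisfies $(1-1/\lambda)\Rs\le R_{\rm MR}\le\Rs$.
\end{remark}

\subsection{Few Groups and Several Rules}

Theorem~\ref{thm:main} says nothing for $\lambda\le4$, and it does not let the code of one group depend on the other groups. A second replacement lemma addresses both points.

\begin{lemma}\label{lem:match}
Let $Z$, $U_i$, $B_t$ and $V^\alpha_{t,i}$, for $i,t\in[m]$ and $\alpha\in[K]$, be finite random variables. Suppose that the $U_i$ are independent given $Z$, that $H(U_i\mid Z)=u>0$ and $H(B_t)\le vu$, and that the pair $(V^\alpha_{t,i},B_t)$ always determines $U_i$. Let $\tau$ be a uniform permutation of $[m]$. For all $0<\varepsilon\le1$ and $\xi>0$,
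\[
\E\min_\alpha H\bigl((V^\alpha_{t,\tau(t)})_{t\in[m]}\mid Z\bigr)\ \ge\
u\Bigl(m-\frac{\varepsilon m}2-\frac{\ln K}{\xi}-\frac{(e^\xi-1)\,v\ln(em)}{\xi\varepsilon}\Bigr).
\]
\end{lemma}

\begin{proof}
First fix $\alpha$ and $\tau$. Write $V_t=V^\alpha_{t,\tau(t)}$, $Z_t=(Z,V_0,\ldots,V_{t-1})$ and $Q_t=\{\tau(t),\ldots,\tau(m-1)\}$. Choose a real number $p$ uniformly between $1-\varepsilon$ and $1$. Then let $S\subseteq[m]$ contain each element independently with probability $p$. For $i\in Q_t$ define
\[
\eta_t(i)=\frac1u\,\E_S\,I\bigl(U_i;B_t\mid Z_t,U_{(S\cap Q_t)\setminus\{i\}}\bigr).
\]
We have $0\le\eta_t(i)\le1$, and the function $\eta_t$ depends only on $\alpha$ and $\tau(0),\ldots,\tau(t-1)$. Differentiating the product measure, as in the Margulis--Russo formula, gives
\[
-\frac{d}{dp}\,\E\bigl[H(B_t\mid Z_t,U_{S\cap Q_t})\bigm|p\bigr]
=\sum_{i\in Q_t}\E\bigl[I(U_i;B_t\mid Z_t,U_{(S\cap Q_t)\setminus\{i\}})\bigm|p\bigr].
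\]
The entropy on the left lies between $0$ and $vu$. Averaging over $p$ therefore yields
\begin{equation}\label{eq:influence}
\sum_{i\in Q_t}\eta_t(i)\le v/\varepsilon .
\end{equation}

Let $i=\tau(t)$ and $Z'=(Z_t,U_{S\cap Q_{t+1}})$. Since $V_t$ and $B_t$ determine $U_i$,
\[
H(V_t\mid Z')\ge H(U_i\mid Z',B_t)=H(U_i\mid Z')-I(U_i;B_t\mid Z').
\]
Add $H(Z')$ to both sides. Whether or not $i\in S$, we obtain
\[
H(Z_{t+1},U_{S\cap Q_{t+1}})\ge H(Z_t,U_{S\cap Q_t})-I(U_i;B_t\mid Z').
\]
Sum over $t$, subtract $H(Z)$, and average over $S$. As $\E_S H(U_S\mid Z)=um(1-\varepsilon/2)$, the result is
\begin{equation}\label{eq:pathwise}
H(V_0,\ldots,V_{m-1}\mid Z)\ge u\Bigl(m-\frac{\varepsilon m}2-L_\alpha\Bigr),\qquad
L_\alpha=\sum_{t\in[m]}\eta_t(\tau(t)).
\end{equation}

Now let $\tau$ be random. Given its first $t$ values, $\tau(t)$ is uniform in $Q_t$. For $0\le z\le1$ we have $e^{\xi z}\le1+(e^\xi-1)z$. By~\eqref{eq:influence}, the conditional mean of $e^{\xi\eta_t(\tau(t))}$ is thus at most $\exp\bigl((e^\xi-1)v/(\varepsilon(m-t))\bigr)$. Since $\sum_{t\in[m]}1/(m-t)\le\ln(em)$,
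\[
\E\,e^{\xi L_\alpha}\le\exp\bigl((e^\xi-1)v\ln(em)/\varepsilon\bigr).
\]
Jensen's inequality gives $\xi\,\E\max_\alpha L_\alpha\le\ln\sum_\alpha\E\,e^{\xi L_\alpha}$. Together with~\eqref{eq:pathwise}, this proves the lemma.
\end{proof}

\begin{thm}\label{thm:more}
\begin{enumerate}
\item[(a)] Every late-grouping code with a single linear final code satisfies
\[
\overline R\ \ge\ \Bigl(1-\sqrt{\frac{2\ln(eh)}{h}}\Bigr)\Rs .
\]
\item[(b)] Every late-grouping code with $K$ rules satisfies
\[
\overline R\ \ge\ \Bigl(1-\frac{6\kappa}{\rho\,\lambda^{1/3}}-\frac{3\ln K}{\lambda\ln\lambda}\Bigr)\Rs .
\]
\end{enumerate}
\end{thm}

\begin{proof}
In either part, write the claimed bound as $(1-\delta)\Rs$. We may assume $\delta<1$. Let $j$ be an integer with $0\le j\le\min\{r,k-h\}$. Choose a uniform set $P_t$ of $\rho$ positions in each final codeword $t$, and let $P$ be their union. Choose a uniform set $A$ of $k-h-j$ positions outside $P$ and a uniform set $J$ of $j$ parity nodes. We will show that
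\begin{equation}\label{eq:goal}
\E\,H(W^\pi\mid X_T)\ge(1-\delta)h\ell .
\end{equation}
Lemma~\ref{lem:cut} then gives
\[
\frac{h+j}{k}\,x+\Bigl(1-\frac jr\Bigr)y\ge(1-\delta)h\ell .
\]
This is affine in $j$, so it also holds for $j=r(k-h)/n$. There both coefficients equal $(h+r)/n$, and the theorem follows.

To prove~\eqref{eq:goal}, condition on $P$, $A$, $J$ and the values of $\pi$ outside $P$. This fixes the set $T$, which has $k-h$ nodes, and the set $\pi(P)$, which has $h$ other nodes. The contents of $\pi(P)$ are therefore independent and uniform given $Z=X_T$. The bijection from $P$ to $\pi(P)$ is still uniform.

(a) Let $C$ be the parity matrix of the final code. Its $\rho$ block rows corresponding to $P_t$ form an invertible matrix. Multiplying $W_t$ by the inverse of that matrix gives
\[
\bigl(X_{\pi(p)}+B_p\bigr)_{p\in P_t},
\]
where $B_p\in\F_q^\ell$ is a fixed linear function of the data at the positions outside $P$. Let the $U_i$ be the contents of the nodes in $\pi(P)$, and put $V_{p,i}=U_i+B_p$. Apply Lemma~\ref{lem:match} with $m=h$, $u=\ell$, $v=K=1$ and $\varepsilon=\delta$, and let $\xi\to0$. The resulting bound is $\ell\bigl(h-\delta h/2-\ln(eh)/\delta\bigr)=(1-\delta)h\ell$.

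(b) Call the tuple of nodes at the positions $P_t$ a \emph{packet}. Condition also on the set of the $\lambda$ packets. Their assignment to the final codewords is still uniform. Let $U_i$ be the content of packet $i$, and let $B_t$ be the content of the $\nu$ data nodes of codeword $t$ outside $P_t$. Let $V^\alpha_{t,i}$ be the parities of codeword $t$ under rule $\alpha$ when it receives packet $i$. By the MDS property, $(V^\alpha_{t,i},B_t)$ determines $U_i$. Apply Lemma~\ref{lem:match} with
\[
m=\lambda,\qquad u=\rho\ell,\qquad v=\nu/\rho,\qquad \varepsilon=\lambda^{-1/3},\qquad \xi=\tfrac13\ln\lambda .
\]
The assumption $\delta<1$ forces $\lambda\ge3$, so $\ln(e\lambda)\le2\ln\lambda$. Whichever rule is chosen for each $\pi$, the mean loss as a fraction of $h\ell$ is at most
\[
\Bigl(\frac12+\frac{6\nu}{\rho}\Bigr)\lambda^{-1/3}+\frac{3\ln K}{\lambda\ln\lambda}\le\delta. \qedhere
\]
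\end{proof}

\begin{remark}
Part~(a) uses the fact that $\pi$ prescribes the order within each group. Suppose instead that, after seeing the whole grouping, the converter may choose which coordinates of a fixed final code are occupied by the data nodes of each group. This gives at most $(n^F!)^\lambda$ rules. By part~(b), for fixed $n^F$ and $\lambda\to\infty$ the bandwidth is still at least $(1-o(1))\Rs$.
\end{remark}

\subsection{Direct Reads with Unrestricted Final Codes}

The conversions in~\cite{WH26} use direct reads. In that model, late grouping has a cost even when the final codes may depend on the grouping in any way.

\begin{thm}\label{thm:direct}
Let $\kappa$ be even and $\rho\le\kappa/2$. Every late-grouping code with direct reads, with any number of rules, satisfies
\[
\overline R-\frac{\overline R^{\,2}}{2n\ell}\ \ge\ \Bigl(1-\frac{\ln(e\lambda)}{2\lambda}\Bigr)h\ell .
\]
\end{thm}

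\begin{proof}
Divide the data nodes uniformly at random into $2\lambda$ tuples of length $\kappa/2$, called \emph{halves}. Form $\pi$ and $\pi'$ by concatenating the halves in two independent uniform orders. Each of $\pi$ and $\pi'$ is a uniform grouping. Let $D$ and $D'$ be the sets of subsymbols that their conversions read. Given the halves, these sets are independent and identically distributed. Summing over the $n\ell$ stored subsymbols $\omega$ and using the Cauchy--Schwarz inequality,
\[
\E|D\cap D'|=\E\sum_\omega\Pr[\omega\in D\mid\text{halves}]^2\ge\frac{\overline R^{\,2}}{n\ell}.
\]
The subsymbols in $D\cup D'$ determine both sets of new symbols, so
\begin{equation}\label{eq:union}
\E\,H(W^\pi,W^{\pi'})\le\E|D\cup D'|\le2\overline R-\frac{\overline R^{\,2}}{n\ell}.
\end{equation}

The groups of $\pi$ and $\pi'$ are the edges of two independent uniform perfect matchings on the halves. Their union consists of disjoint cycles, where a double edge counts as a cycle. Expose the second matching along alternating paths. When $2i$ halves are unmatched, the next edge closes a cycle with probability $1/(2i-1)$. Hence the expected number of cycles is at most $\ln(e\lambda)$.

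Delete one edge from each cycle, and list the other edges along the resulting paths. Each listed group contains a half, and so at least $\rho$ nodes, that no earlier group contains. By the MDS property, its parities have entropy $\rho\ell$ even given all the data outside that half. The chain rule gives $\E\,H(W^\pi,W^{\pi'})\ge(2\lambda-\ln(e\lambda))\rho\ell$. Combine this with~\eqref{eq:union}.
\end{proof}

Under these hypotheses, at fixed code rates and for large $\lambda$, direct reads cannot attain the Case~I value $h\ell$ for all groupings. For $r=k$ and $\rho=\kappa/2$, the theorem gives $\overline R\ge(2-\sqrt2-o(1))k\ell$.

\section{Constructions}\label{sec:constructions}

\subsection{A Single Final Code with Bandwidth $\Rs$}

The first construction uses piggybacking~\cite{RSR}, as Maturana and Rashmi do for merges with several possible final parameters~\cite{MR23}. Each grouping gets its own digit of the subsymbol index, in the way that data nodes do in zigzag codes~\cite{TWB}. One can also view it as a scheme for evaluating linear functions of coded data, a problem studied by Shutty and Wootters~\cite{SW}.

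\begin{thm}\label{thm:piggy}
For every prime power $q\ge\max\{n^I,n^F\}$, there is a linear late-grouping code over $\F_q$ with a single final code, direct reads and $\ell=(h+r)^{k!}$, such that $R(\pi)=\Rs$ for every grouping $\pi$.
\end{thm}

\subsubsection{Construction of the final code}

Let $\Pi$ be the set of groupings, and index the subsymbols of each node by the vectors $\omega\in[h+r]^\Pi$. Let $z(\omega)\in\F_q^k$ list the subsymbols with index $\omega$ in the $k$ data nodes. Choose a Cauchy matrix $C\in\F_q^{\kappa\times\rho}$. The final code applies $C$ separately at each index $\omega$, so it is MDS. The new subsymbols with index $\omega$ for the grouping $\pi$ then form the vector $z(\omega)F_\pi$, for a matrix $F_\pi\in\F_q^{k\times h}$ that does not depend on $\omega$.

\subsubsection{Construction of the initial code}

Choose a Cauchy matrix $B\in\F_q^{k\times r}$. Write $\omega^{\pi\to b}$ for the vector obtained from $\omega$ by setting the digit $\omega_\pi$ to $b$. At index $\omega$, the parity node $k+j$ stores
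\begin{equation}\label{eq:piggy}
\bigl(z(\omega)B\bigr)_j+\sum_{\pi:\ \omega_\pi<h}\bigl(z(\omega^{\pi\to h+j})F_\pi\bigr)_{\omega_\pi},\qquad j\in[r].
\end{equation}
Every index in the sum has fewer digits below $h$ than $\omega$ has. Given any $k$ nodes, we can therefore recover the vectors $z(\omega)$ by induction on the number of such digits: subtract the sum, and decode the scalar MDS code with parity matrix $B$. Thus the initial code is MDS.

\subsubsection{Conversion and bandwidth}

For the grouping $\pi$, read the indices in $D=\{\omega:\omega_\pi<h\}$ from all $n$ nodes. The cost is $nh\ell/(h+r)=\Rs$. For $\omega\in D$, the vector $z(\omega)$ has been read, so $z(\omega)F_\pi$ is known.

If $\omega\in D$ and $\pi'\ne\pi$, then $\omega^{\pi'\to h+j}\in D$. All terms of~\eqref{eq:piggy} except the one for $\pi$ can thus be subtracted, leaving $\bigl(z(\omega^{\pi\to h+j})F_\pi\bigr)_{\omega_\pi}$. Now let $\zeta\notin D$ be an index, say with $\zeta_\pi=h+j$. Taking $\omega=\zeta^{\pi\to b}$ for each $b\in[h]$ gives all $h$ entries of $z(\zeta)F_\pi$. This proves Theorem~\ref{thm:piggy}.\qed

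\subsection{Grouping-Dependent Final Codes with Bandwidth $R_0$}

The second construction shows that Theorems~\ref{thm:main} and~\ref{thm:more} need some restriction on the final codes. It uses the anchor coordinates of~\cite{WH26}. As in the repair scheme of Ye and Barg~\cite{YB}, the initial code is a direct sum of different MDS codes, called \emph{layers}, and the nodes send sums across layers.

\begin{thm}\label{thm:adaptive}
For suitable $q$ and $\ell$, there is a linear late-grouping code with at most $k!$ rules, in which nodes send linear combinations of their subsymbols, such that $R(\pi)=R_0$ for every grouping $\pi$. For each grouping all $\lambda$ final codewords use the same code. The codes for different groupings differ only by a permutation of the subsymbol indices.
\end{thm}

Put
\[
w=\min\{r,k\},\qquad d=\rho k,\qquad L=\kappa w+\rho(k-w)=\nu w+d ,
\]
so that $R_0=kd\ell/L$. In each layer, a node has $k$ subsymbols. In a data node, we call the first $w$ of them \emph{anchor} coordinates and the other $k-w$ \emph{plain} coordinates.

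\subsubsection{Construction of the final code}

Let $q_0\ge L$ be a sufficiently large prime power. Choose a Vandermonde matrix $\gamma\in\F_{q_0}^{L\times d}$ in which any $d$ rows are independent. For $c\in[L]$, let $A_c$ be a $\kappa k\times\kappa k$ matrix whose plain columns are those of the identity and whose anchor columns are still to be chosen. If $z^{(0)},\ldots,z^{(L-1)}\in\F_{q_0}^{\kappa k}$ are the contents of one group in $L$ layers, define
\[
\Theta\bigl(z^{(0)},\ldots,z^{(L-1)}\bigr)=\Bigl(\sum_{c\in[L]}\gamma_{c,\mu}\,z^{(c)}A_c\Bigr)_{\mu\in[d]} .
\]

\begin{lemma}\label{lem:theta}
The $A_c$ can be chosen invertible and such that $\Theta$ is injective on the inputs supported on any given $\rho$ nodes.
\end{lemma}

\begin{proof}
Each requirement is implied by the nonvanishing of a minor, which is a polynomial in the unchosen entries. The number of requirements and the degrees do not depend on $q_0$. It therefore suffices to satisfy each requirement separately. Invertibility holds for $A_c=I$.

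Fix a set $P$ of $\rho$ nodes. The vectors $z\in\F_{q_0}^{\kappa k}$ supported on $P$ form a space $V$ of dimension $d$. For $z\in V$, the vector $zA_c$ is supported on the $\rho(k-w)$ plain coordinates of $P$ and the $\kappa w$ anchor coordinates. Identify these coordinates with those of $\F_{q_0}^L$, the plain ones first. Let $e_0,\ldots,e_{L-1}$ be the rows of an invertible $L\times L$ Vandermonde matrix, and put
\[
V_c=\operatorname{span}\{e_c,\ldots,e_{c+d-1}\},
\]
with indices modulo $L$. Both $V$ and $V_c$ have dimension $d$, and both project onto the plain coordinates of $P$, since $\rho(k-w)\le d$. So there is an isomorphism $V\to V_c$ that preserves these coordinates. Choose $A_c$ to induce it.

Suppose that $u_c\in V_c$ and $\sum_c\gamma_{c,\mu}u_c=0$ for all $\mu$. Each $e_i$ belongs to the chosen basis of exactly $d$ of the spaces $V_c$, and the corresponding $d$ rows of $\gamma$ are independent. Thus the coefficient of $e_i$ in every $u_c$ is zero. This proves injectivity.
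\end{proof}

View $\Theta$ as a matrix acting on row vectors, with one block of $kL$ rows for each node. By Lemma~\ref{lem:theta}, the rows in any $\rho$ blocks are independent. Let $\Lambda$ be a $\kappa kd\times\rho kL$ matrix of indeterminates. Every square block submatrix of $\Theta\Lambda$ then has a nonzero polynomial as its determinant. For large $q_0$ we can thus fix $\Lambda$ so that $C=\Theta\Lambda$ is block superregular. It is the parity matrix of an $[n^F,\kappa,kL]$ MDS code, also over every extension field, and the parities of this code can be computed from the output of $\Theta$.

\subsubsection{Construction of the initial code}

Let $\mathcal G=\mathrm{GL}_{k^2}(\F_{q_0})$, and let $E$ be a $k^2\times rk$ matrix of indeterminates, divided into $k\times k$ blocks. For each $g\in\mathcal G$, every square block submatrix of $gE$ has a nonzero polynomial as its determinant. As $\mathcal G$ is finite, we can fix $E$ over an extension $\F_q$ of $\F_{q_0}$ so that $gE$ is block superregular for all $g\in\mathcal G$. This kind of invariance is familiar from maximum rank distance codes~\cite{Gab}.

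The initial code has one layer for each pair $(g,c)\in\mathcal G\times[L]$. In this layer, data $z\in\F_q^{k^2}$ has the parities $zgE$. Each layer is MDS, so the initial code is MDS, with $\ell=kL|\mathcal G|$.

\subsubsection{Conversion and bandwidth}

Given $\pi$, let $g_c\in\mathcal G$ be the matrix that acts as $A_c$ on each of the $\lambda$ groups. The sets
\[
\{(g_cg,c):c\in[L]\},\qquad g\in\mathcal G,
\]
partition the layers. We call them \emph{bundles}. The final code applies $C$ to each bundle, so it is MDS and depends on $\pi$ only through the bundling.

Fix the bundle of $g$, and let $z^{(c)}\in\F_q^{k^2}$ be the data in its layer $(g_cg,c)$. For $\mu\in[d]$ put
\[
v_\mu=\sum_{c\in[L]}\gamma_{c,\mu}\,z^{(c)}g_c .
\]
The restrictions of $v_0,\ldots,v_{d-1}$ to a group are the output of $\Theta$ on that group. It therefore suffices to recover each $v_\mu$.

The matrices $g_c$ preserve the plain coordinates. So each data node can compute and send its $k-w$ plain coordinates of $v_\mu$. Combining the parities of the bundle with the same coefficients gives
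\[
\sum_{c\in[L]}\gamma_{c,\mu}\,z^{(c)}g_cgE=v_\mu gE .
\]
Let each of $w$ parity nodes send its $k$ entries of this vector. The $kw$ anchor rows of $gE$, restricted to these $w$ block columns, form a square block submatrix of $g'gE$ for a suitable permutation matrix $g'\in\mathcal G$. That submatrix is invertible, so the anchor coordinates of $v_\mu$ are determined as well.

Each $v_\mu$ costs $k(k-w)+wk=k^2$ subsymbols. The total is $|\mathcal G|\,dk^2=kd\ell/L=R_0$. This proves Theorem~\ref{thm:adaptive}.\qed

\begin{remark}
Fix $\kappa$ and $\rho$, and let $r=k$. Theorem~\ref{thm:adaptive} uses $\ln K\le k\ln k=O(\lambda\ln\lambda)$, and its bandwidth is $(\kappa+\rho)\Rs/(2\kappa)$. Theorem~\ref{thm:more}(b) rules out any constant-factor saving over $\Rs$ when $\ln K=o(\lambda\ln\lambda)$. So $\lambda\ln\lambda$ is the right order for the amount of information that the choice of final codes needs.
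\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied stable split conversions with $r^F<k^F$ in which the grouping is chosen after the codes. With unrestricted subpacketization, Theorems~\ref{thm:main} and~\ref{thm:piggy} place the least read bandwidth between $(1-2/\sqrt\lambda)\Rs$ and $\Rs$, both on average and in the worst case. As $\lambda$ grows, nonlinear codes and computation at the nodes give no constant-factor advantage in this setting, and the constant-factor saving of~\cite{WH26} over~\cite{MRsplit} is lost. The bandwidth $R_0$ becomes attainable again when nodes may compute and the final code may be adapted to the whole grouping.

Three questions remain. First, we have not found the exact optimum for finite parameters, and our lower bounds are weak for short codes. Second, for direct reads with unrestricted final codes, Theorems~\ref{thm:direct} and~\ref{thm:piggy} leave the gap shown in Table~\ref{tab:example}. Third, both constructions have enormous subpacketization, and we do not know how large $\ell$ must be to come within a factor $1+\varepsilon$ of $\Rs$ for all groupings.

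\end{document}
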